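\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\reals}{\mathbb{R}}

\title{The Exact Cost of Model-Free Risk-Sensitive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to learn a risk-sensitive value, the free energy, without a model of how much noise each state carries. For Gaussian targets, the sigmoid-gated rule of Del\'etang et al., with averaged iterates, is asymptotically minimax among all estimators, including the constant. Its cost grows as $T^{5/2}e^{T/8}$, where $T$ is the largest variance times the squared inverse temperature. Every convex loss with the right fixed points pays order $e^{T}$ or more. Gaussianity turns out to be inessential. For any L\'evy noise satisfying mild regularity conditions, we construct a bounded gate for which the Rescorla--Wagner rule converges to the exact free energy. It reaches accuracy $\varepsilon$ from $O(T^{5/2}e^{DT}/\varepsilon^2)$ samples, where $T$ bounds the amount of noise and $D$ is a Chernoff information. For a risk-averse agent whose jumps are all losses, no estimator improves on this by more than a constant factor.
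\end{abstract}

\section{Introduction}\label{sec:intro}

An agent that must avoid rare, large losses cannot judge an uncertain return by its mean alone. The classical alternative \citep{howard} values a random target $X$ by its free energy
\[
 F=\frac1\beta\log\E\, e^{\beta X},
\]
which is risk-averse for $\beta<0$ and risk-seeking for $\beta>0$. In reinforcement learning (RL), $X$ is a reward plus a discounted successor value. A temporal-difference (TD) method tries to learn $F$ through updates
\begin{equation}\label{eq:rule}
 v\leftarrow v+\alpha\,\psi(x-v),
\end{equation}
without estimating the distribution of $X$.

There are two main choices of $\psi$. The exponential update $\psi(\delta)=(e^{\beta\delta}-1)/\beta$ has the right fixed point for every distribution. It and its relatives underlie most of the literature \citep{borkar,shen,udovichenko,thoppe}, but their increments can be enormous. The other choice is the form $\psi(\delta)=u(\delta)\,\delta$ of \citet{rescorla}, with a bounded \emph{gate} $u$. The step gate of \citet{mihatsch} is stable but does not learn the free energy. \citet{deletang} discovered that the gate $u(\delta)=2\sigma(\beta\delta)$, where $\sigma(y)=1/(1+e^{-y})$, has fixed point $F$ for every Gaussian target, whatever its variance. They left three issues open. Convergence rested on a conjectured inequality, learning was slow for large $|\beta|$, and the rule was biased for non-Gaussian targets. \citet{udovichenko} later argued for the exponential update, citing this bias and the non-convexity of the sigmoid rule's loss.

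Existing sample complexity results do not decide between these rules. For bounded rewards in tabular problems, the cost is exponential in $|\beta|$ times the horizon, and the exponent is now known \citep{essakine,bahrami}. For an unstructured distribution, the cost of estimating $\E e^{\beta X}$ is that of importance sampling \citep{chatterjee,block}. Neither setting captures the property that distinguishes the sigmoid rule, which is that it uses the \emph{shape} of the noise while ignoring its \emph{amount}.

We formalize this property as follows. The shape is a L\'evy process $L$. In state $z$ the target is $\mu(z)+L_{S(z)}$. The offset $\mu(z)$ and the \emph{exposure} $S(z)\in[0,T]$ are unknown and may vary arbitrarily. The agent represents only the free energy, which we assume equals $\theta\cdot\phi(z)$ for given features $\phi(z)\in\reals^d$. From now on we multiply all targets and values by $\beta\ne0$, and put $Y_t=\beta L_t-t\log\E e^{\beta L_1}$. The agent then sees i.i.d.\ pairs $(\phi,X)$ with
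\begin{equation}\label{eq:model}
 X=\theta\cdot\phi+Y_S,\qquad \E e^{Y_t}=1,\qquad 0\le S\le T.
\end{equation}
Here $Y$ is independent of $(\phi,S)$, the exposure is hidden, and its law given $\phi$ is arbitrary. The \emph{scalar case} $X=F+Y_S$ describes a group of states that share one value. The \emph{Gaussian case} is $Y_t=B_t-t/2$ for a Brownian motion $B$. There $S$ is $\beta^2$ times the original variance.

\paragraph{Contributions.} We prove three main results about model~\eqref{eq:model}.
\begin{enumerate}
\item \emph{Exact gates exist far beyond Gaussian noise.} Every noise shape satisfying a mild condition has a bounded gate for which \eqref{eq:rule} converges to the free energy at all exposures (Lemma~\ref{lem:bridge} and Proposition~\ref{prop:conv}). The sigmoid is one instance, and the conjecture of \citet{deletang} follows.
\item \emph{These gates have optimal sample complexity.} In the scalar case they need
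\[
 O\bigl(T^{5/2}e^{DT}/\varepsilon^{2}\bigr)\ \text{samples},\qquad D=-\min_{0\le\ell\le1}\log\E e^{\ell Y_1}.
\]
If $Y$ has no negative jumps, every estimator needs this many, up to a constant factor (Theorem~\ref{thm:levy}). For $\beta<0$, the condition says that all jumps of the reward are losses.
\item \emph{For Gaussian noise the sigmoid is exactly optimal.} The minimax squared error is asymptotic to $dK(T)/n$ for an explicit $K(T)\sim T^{5/2}e^{T/8}/(\sqrt2\,\pi^{5/2})$. The averaged sigmoid rule attains it without knowing $T$ (Theorem~\ref{thm:gauss}).
\end{enumerate}
We also show that convex losses have an exponent at least eight times as large, and that gated Q-learning converges in episodic problems with linear features.

Statistically, \eqref{eq:model} is an incidental-parameter problem \citep{neyman}. Its Gaussian case is a normal variance-mean mixture. For such mixtures \citet{korsholm} proved consistency of maximum likelihood, and \citet{belomestny} used a reflection symmetry to estimate the drift when the location is known. Our argument that the sigmoid is the best Gaussian estimating function is an instance of the conditional-score principle \citep{lindsay}, and it resembles the derivation of the logistic weight in the two-sample method of \citet{bennett}. To our knowledge, the general gates, the finite-sample lower bound and the least favorable family under a variance bound are new.

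\section{Analysis of the Learning Rules}\label{sec:analysis}

Throughout, $Y$ is a L\'evy process such that
\begin{equation}\label{eq:assumption}
 \E e^{Y_1}=1,\qquad \E|Y_1|<\infty,\qquad Y_{t_0}\text{ has a bounded density for some }t_0>0.
\end{equation}
Write $p_t$ for the density of $Y_t$ when it exists. The function $\ell\mapsto\log\E e^{\ell Y_1}$ is strictly convex and vanishes at $0$ and $1$. It therefore attains its minimum $-D<0$ at some $\lambda\in(0,1)$. The number $D$ is the Chernoff information between the law of $Y_1$ and its tilt by $e^y$. In the Gaussian case $\lambda=1/2$ and $D=1/8$.

Under the measure $\Pb^*$ with density $e^{\lambda Y_t+Dt}$, the process $Y$ is a centered L\'evy process of finite variance, with densities
\[
 p_t^*(y)=e^{\lambda y+Dt}p_t(y).
\]
Since $p_{t_0}$ is bounded and $\int e^yp_{t_0}(y)\,dy=1$, we have $p^*_{t_0}\in L^1\cap L^{1/\lambda}$. By the Hausdorff--Young inequality, some power of its characteristic function is integrable. The local central limit theorem \citep[XV.5]{feller} then says that $\sqrt t\,p_t^*(\sqrt t\,\cdot)$ converges uniformly to a centered normal density. Hence there are $\tau\ge\max(1,t_0)$ and $c,C>0$ such that, for $t\ge\tau$, the density $p_t^*$ is continuous and
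\begin{equation}\label{eq:llt}
 \sup_y p_t^*(y)\le C/\sqrt t,\qquad p_t^*(y)\ge c/\sqrt t\quad\text{for }|y|\le\sqrt t .
\end{equation}
The constants $c,C$ may change from line to line.

\paragraph{Bridge gates.} Let $m$ be a $\sigma$-finite measure with unbounded support, carried by times $t$ at which $p_t$ is bounded and continuous. We call
\begin{equation}\label{eq:gate}
 u(\delta)=\int p_t(-\delta)\,m(dt)
\end{equation}
a \emph{bridge gate} if it is continuous and $u(\delta)\le C\min(1,e^{\lambda\delta})$. It weights a TD error by the likelihood that further noise would cancel it. Bridge gates always exist: by \eqref{eq:llt} and $\sup p_t\le\sup p_{t_0}$, one can take $m(dt)=e^{-t}\mathbf 1_{t\ge\tau}\,dt$. We write $\psi(\delta)=u(\delta)\delta$. When the estimate is $v=F-h$ and the exposure is $s$, the TD error is $Y_s+h$.

\begin{lemma}\label{lem:bridge}
For every bridge gate, $s\ge0$ and $h\in\reals$,
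\begin{equation}\label{eq:bridge}
 \E\,\psi(Y_s+h)=h\,w_s(h),\qquad w_s(h)=\int\frac{t}{s+t}\,p_{s+t}(-h)\,m(dt)\le\sup u .
\end{equation}
For each $R>0$ there are $c,C>0$ such that, for all $s\ge0$ and $|h|\le R$,
\begin{equation}\label{eq:moments}
 w_s(h)\ge c\,(1+s)^{-3/2}e^{-Ds},\qquad \E\,\psi(Y_s+h)^2\le C\,(1+s)^{-1/2}e^{-Ds}.
\end{equation}
\end{lemma}

\begin{proof}
We use the classical fact that a L\'evy bridge is linear on average \citep[see][]{mansuy}. Let $Y'$ be an independent copy of $Y$. Differentiating characteristic functions gives
\[
 \E\bigl[Y'_t\,e^{i\omega(Y_s+Y'_t)}\bigr]=\frac{t}{s+t}\,\E\bigl[Y_{s+t}\,e^{i\omega Y_{s+t}}\bigr].
\]
By uniqueness of Fourier transforms,
\[
 \E\bigl[(y-Y_s)\,p_t(y-Y_s)\bigr]=\frac{t}{s+t}\,y\,p_{s+t}(y)
\]
for almost every $y$. If $p_t$ is bounded and continuous, both sides are continuous, so equality holds for all $y$. Put $y=-h$ and integrate against $m$. Fubini's theorem applies because $u$ is bounded and $\E|Y_s|<\infty$. This gives the identity in \eqref{eq:bridge}. Dropping the factor $t/(s+t)$ gives $w_s(h)\le\E u(Y_s+h)\le\sup u$.

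Choose a bounded interval of positive $m$-measure to the right of $\max(\tau,R^2)$. For $t$ in this interval, \eqref{eq:llt} gives
\[
 p_{s+t}(-h)=e^{\lambda h-D(s+t)}p^*_{s+t}(-h)\ge c(1+s)^{-1/2}e^{-Ds},
\]
and $t/(s+t)\ge1/(1+s)$. This proves the first bound in \eqref{eq:moments}.

For the second, note that $\psi(\delta)^2\le Ce^{\lambda\delta}g(\delta)$ with $g(\delta)=\delta^2e^{-\lambda|\delta|}$. Thus
\[
 \E\psi(Y_s+h)^2\le Ce^{\lambda h-Ds}\,\E^*g(Y_s+h).
\]
The last expectation is at most $\sup g$ for all $s$, and at most $Cs^{-1/2}\int g$ for $s\ge\tau$.
\end{proof}

The expected update thus points towards the free energy at every exposure, which suffices for convergence.

\begin{proposition}\label{prop:conv}
Suppose that, given the past and $S_k\in[0,T]$, the $k$th target has the law of $F+Y_{S_k}$. The exposures may be chosen adaptively. If $\alpha_k>0$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, then rule \eqref{eq:rule} with any bridge gate converges to $F$ almost surely, from any starting point.
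\end{proposition}

\begin{proof}
Let $h_k=F-v_k$. Since $|\psi(\delta)|\le C(1+\delta_+)$ and $\E (Y_s)_+^2\le2\E e^{Y_s}=2$,
\[
 \E[h_{k+1}^2\mid\text{past}]\le h_k^2-2\alpha_kh_k^2\inf_{s\le T}w_s(h_k)+C\alpha_k^2(1+h_k^2).
\]
By the almost-supermartingale theorem of \citet{robbins}, almost surely $h_k^2$ converges and the subtracted terms have a finite sum. By \eqref{eq:moments}, the infimum is bounded away from zero along any bounded sequence. So the limit is zero.
\end{proof}

\paragraph{Sample complexity.} Fix a range $R>0$ for the value. Let $n^*(\varepsilon,T)$ be the least $n$ for which some estimator based on $n$ samples of $F+Y_S$ satisfies $\Pb(|\hat F-F|>\varepsilon)\le1/4$, for all $|F|\le R$ and all laws of $S$ on $[0,T]$. The estimator may know the law of $Y$ and may use unlimited memory.

\begin{theorem}\label{thm:levy}
Assume \eqref{eq:assumption}. The constants below depend only on $Y$, $R$ and the gate.
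\begin{enumerate}
\item[(a)] For every bridge gate and $T\ge1$ there are deterministic learning rates for which rule \eqref{eq:rule}, started in and clipped to $[-R,R]$, satisfies
\[
 \E(v_n-F)^2\le C\,T^{5/2}e^{DT}/n
\]
for all $n\ge1$, all $|F|\le R$ and all laws of $S$ on $[0,T]$.
\item[(b)] If $Y$ has no negative jumps, then for all $T\ge T_0$ and $0<\varepsilon\le R/3$,
\[
 c\,\frac{T^{5/2}e^{DT}}{\varepsilon^2}\le n^*(\varepsilon,T)\le C\,\frac{T^{5/2}e^{DT}}{\varepsilon^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $W=\E[(1+S)^{-3/2}e^{-DS}]$ and $W_0=(1+T)^{-3/2}e^{-DT}$, so that $W_0\le W\le1$. Let $c_1,C_1$ be the constants in \eqref{eq:moments} for $|h|\le2R$. Clipping does not increase the error, so $a_k=\E(v_k-F)^2$ satisfies
\[
 a_{k+1}\le(1-2c_1W\alpha_k)\,a_k+C_1(1+T)W\alpha_k^2 .
\]
Take $\alpha_k=1/(c_1(W_0k+2))$ for $k\ge0$, which makes the first factor nonnegative. Let $A=\max\{C_1(1+T)/c_1,\,8c_1R^2\}$. Then $a_0\le A\alpha_0$, and $a_k\le A\alpha_k$ implies
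\[
 a_{k+1}\le A\alpha_k(1-c_1W\alpha_k)\le\frac{A\alpha_k}{1+c_1W_0\alpha_k}=A\alpha_{k+1}.
\]
Therefore $a_n\le A/(c_1W_0n)$, as claimed.

(b) The upper bound follows from (a) and Chebyshev's inequality. For the lower bound put $h=3\varepsilon\le R$. The idea is that a noise path almost always visits $-h$, after which it looks like a shorter path started at $-h$.

\emph{Step 1: two instances.} Let $P$ be the law of $Y_T$, an instance with $F=0$. Define
\[
 \eta=\inf\{t:Y_t\le-h\},\qquad \pi(t)=\Pb(\eta>t).
\]
Jensen's inequality gives $\E Y_1<0$, so $\eta$ is finite almost surely. There are no negative jumps, so $Y_\eta=-h$. Let $Q$ be the law of $Y_T$ given $\eta\le T$. By the strong Markov property, $Q$ is the law of $-h+Y'_S$, where $S$ is independent of $Y'$ and distributed as $T-\eta$ given $\eta\le T$. Hence $Q$ is an instance with $F=-h$. Its density with respect to $P$ is $(1-\Pb(\eta>T\mid Y_T))/(1-\pi(T))$. Therefore
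\begin{equation}\label{eq:chi}
 \chi^2(Q\|P)\le\frac{\E\bigl[\Pb(\eta>T\mid Y_T)^2\bigr]}{(1-\pi(T))^2}.
\end{equation}

\emph{Step 2: cyclic shifts.} We use the device behind ballot theorems \citep{takacs}. For $t\in[0,T)$, form a new path by running the increments on $(t,T]$ first and those on $(0,t]$ afterwards. These shifts compose as rotations of a circle, preserve the law of the path, and leave $Y_T$ unchanged. Let $A_t$ be the event that the shifted path stays above $-h$. Then $A_0=\{\eta>T\}$ and
\[
 \Pb(A_0\mid Y_T)=\E\Bigl[\frac1T\int_0^T\mathbf 1_{A_t}\,dt\Bigm|Y_T\Bigr].
\]
On $A_0\cap A_t$, the segments on $[0,t]$ and $[t,T]$ both stay above $-h$ relative to their own starting points. These segments are independent. Jensen's inequality and rotation invariance now give
\begin{equation}\label{eq:cyclic}
 \E\bigl[\Pb(A_0\mid Y_T)^2\bigr]\le\frac1T\int_0^T\Pb(A_0\cap A_t)\,dt\le\frac1T\int_0^T\pi(t)\,\pi(T-t)\,dt .
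\end{equation}

\emph{Step 3: the passage time.} Optional stopping for the positive martingale $e^{\lambda Y_t+Dt}$ gives $\E e^{D\eta}\le e^{\lambda h}$. Consequently
\begin{equation}\label{eq:int}
 \int_0^\infty e^{Dt}\pi(t)\,dt\le(e^{\lambda h}-1)/D\le Ch .
\end{equation}
Kendall's identity \citep[Corollary VII.3]{bertoin} states that $t\,\Pb(\eta\in dt)\,dh=h\,\Pb(-Y_t\in dh)\,dt$ as measures on $(0,\infty)^2$. With \eqref{eq:llt}, it gives, for $t\ge\tau$ and almost every $h\le 2R$,
\begin{equation}\label{eq:tail}
 \pi(t)=\int_t^\infty\frac hs\,p_s(-h)\,ds\le C\,h\,t^{-3/2}e^{-Dt}.
\end{equation}
The bound extends to every $h\le R$ because $\pi(t)$ is monotone in $h$.

\emph{Step 4: conclusion.} Choose $T_0\ge2\tau$ so large that \eqref{eq:tail} forces $\pi(T)\le1/2$. By symmetry, the last integral in \eqref{eq:cyclic} is twice the integral over $[0,T/2]$. There we bound $\pi(T-t)$ by \eqref{eq:tail} and then apply \eqref{eq:int}. With \eqref{eq:chi} this yields
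\[
 \chi^2(Q\|P)\le C\,h^2\,T^{-5/2}e^{-DT}.
\]
The two free energies differ by $3\varepsilon$, so a successful estimator requires $\mathrm{TV}(P^n,Q^n)\ge1/2$. On the other hand, $4\,\mathrm{TV}(P^n,Q^n)^2\le(1+\chi^2(Q\|P))^n-1$. Hence $n\ge\log2/\chi^2(Q\|P)$.
\end{proof}

\paragraph{The Gaussian case.} For the rest of this section, $Y_t=B_t-t/2$ and $\psi(\delta)=2\sigma(\delta)\delta$. Let $N_s$ be the centered normal density of variance $s$, so that $p_s(y)=N_s(y)e^{-y/2-s/8}$. Let $\zeta_a$ be the time at which a driftless Brownian motion started at $a$ leaves $(-\frac12,\frac12)$, and write $\zeta=\zeta_0$. Optional stopping gives $\E\zeta=1/4$ and
\begin{equation}\label{eq:exit}
 \E\,e^{-\zeta_ay^2/2}=\frac{\cosh(ay)}{\cosh(y/2)},\qquad |a|\le\tfrac12 .
\end{equation}
The case $a=0$ is the familiar normal-mixture representation of the logistic function \citep{bks,polson}. Define
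\begin{equation}\label{eq:K}
 b(s)=e^{-s/8}\,\E(1+s\zeta)^{-3/2},\qquad K(T)=T/b(T).
\end{equation}
The function $b$ is decreasing. By \eqref{eq:exit}, $\E\zeta^{-3/2}=(2\pi)^{-1/2}\int y^2/\cosh(y/2)\,dy=\sqrt2\,\pi^{5/2}$. Jensen's inequality and monotone convergence then give
\begin{equation}\label{eq:Kbounds}
 K(T)\le T(1+T/4)^{3/2}e^{T/8},\qquad K(T)\sim\frac{T^{5/2}e^{T/8}}{\sqrt2\,\pi^{5/2}}\quad(T\to\infty).
\end{equation}

\begin{lemma}\label{lem:sigmoid}
The function $2\sigma$ is a bridge gate. It satisfies $w_s(0)=b(s)$ and
\[
 w_s(h)\ge2\sigma(h)\,b(s),\qquad \E\psi(Y_s)^2=s\,b(s),\qquad \E\psi(Y_s+h)^2\le2(s+h^2)\,w_s(h).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:exit}, $2\sigma(\delta)=e^{\delta/2}\E e^{-\zeta\delta^2/2}$. This is \eqref{eq:gate} with $m(dt)=\sqrt{2\pi t}\,e^{t/8}\,\Pb(1/\zeta\in dt)$, which has unbounded support. Also $\sigma(\delta)\le\min(1,e^{\delta/2})$.

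The remaining claims are immediate for $s=0$. For $s>0$ put $\varrho=1/(1+s\zeta)\le1$. Completing the square gives
\[
 2\sigma(\delta)\,p_s(\delta-h)=e^{h/2-s/8}\,\E\bigl[\varrho^{1/2}e^{-\varrho\zeta h^2/2}N_{\varrho s}(\delta-\varrho h)\bigr].
\]
Taking the first moment in $\delta$ shows that $w_s(h)=e^{h/2-s/8}\,\E[\varrho^{3/2}e^{-\varrho\zeta h^2/2}]$, which also follows directly from \eqref{eq:bridge}. In particular $w_s(0)=b(s)$. Next, $e^{-\varrho\zeta h^2/2}\ge e^{-\zeta h^2/2}$, and the latter is positively correlated with $\varrho^{3/2}$ because both decrease in $\zeta$. This gives $w_s(h)\ge2\sigma(h)b(s)$.

The normal density above has second moment $\varrho s+\varrho^2h^2\le\varrho(s+h^2)$. So $\E[2\sigma(\delta)\delta^2]\le(s+h^2)w_s(h)$ for $\delta=Y_s+h$, with equality at $h=0$. The last claim follows from $2\sigma\le2$. Finally, $\sigma p_s$ is even and $2\sigma-1$ is odd. Hence $\E[(2\sigma(Y_s))^2Y_s^2]=\E[2\sigma(Y_s)Y_s^2]=s\,b(s)$.
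\end{proof}

By Lemmas~\ref{lem:bridge} and~\ref{lem:sigmoid}, the expected update $J(v)$ of the sigmoid rule satisfies $|J(v)|\le2|F-v|$. This is the inequality conjectured by \citet{deletang}, and Proposition~\ref{prop:conv} is the convergence statement it was meant to support.

We now turn to general features. Fix the law of $\phi$, with $\|\phi\|\le1$ and $\Sigma=\E\phi\phi^\top\succ0$. Assume that the features span the constants, so that $\iota\cdot\phi=1$ almost surely for some $\iota$. Write $\|e\|_\Sigma^2=e^\top\Sigma e$, and let $\Pi$ be the projection onto the ball of radius $R+1$. The \emph{averaged sigmoid rule} starts at $\theta_1=0$ and computes
\begin{equation}\label{eq:avg}
 \theta_{k+1}=\Pi\bigl(\theta_k+k^{-2/3}\,\psi(X_k-\theta_k\cdot\phi_k)\,\phi_k\bigr),\qquad \bar\theta_n=\frac1n\sum_{k=1}^n\theta_k .
\end{equation}

\begin{theorem}\label{thm:gauss}
In the Gaussian case, for every $T,R>0$,
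\[
 \lim_{n\to\infty}n\,\inf_{\hat\theta}\,\sup\,\E\|\hat\theta-\theta\|_\Sigma^2
 =\lim_{n\to\infty}n\,\sup\,\E\|\bar\theta_n-\theta\|_\Sigma^2=d\,K(T).
\]
The infimum is over all estimators based on $n$ samples from \eqref{eq:model}. The suprema are over $\|\theta\|\le R$ and all conditional laws of $S\in[0,T]$ given $\phi$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We follow the averaging argument of \citet{polyak}, in the moment form of \citet{bach}. All constants here depend only on $T,R,\Sigma$. Put
\[
 \alpha_k=k^{-2/3},\qquad e_k=\theta_k-\theta,\qquad g_k=\psi(X_k-\theta_k\cdot\phi_k)\phi_k .
\]
By Lemma~\ref{lem:bridge}, $\E[g_k\mid\text{past}]=-M(e_k)e_k$, where $M(e)=\E[w_S(-e\cdot\phi)\phi\phi^\top]$. By Lemma~\ref{lem:sigmoid}, $M(e)\succeq cI$ for $\|e\|\le2R+1$. Write $M=M(0)$. Since $\psi''$ is bounded, $\|M(e)e-Me\|\le C\|e\|^2$. Each conditional moment of $g_k$ is uniformly bounded.

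Expanding powers of $\|e_{k+1}\|\le\|e_k+\alpha_kg_k\|$ gives
\begin{align*}
 \E\|e_{k+1}\|^2&\le(1-2c\alpha_k)\,\E\|e_k\|^2+C\alpha_k^2,\\
 \E\|e_{k+1}\|^4&\le(1-4c\alpha_k)\,\E\|e_k\|^4+C\alpha_k^2\,\E\|e_k\|^2+C\alpha_k^3 .
\end{align*}
As $1-\alpha_{k+1}/\alpha_k=o(\alpha_k)$, induction yields $\E\|e_k\|^2\le C\alpha_k$ and $\E\|e_k\|^4\le C\alpha_k^2$.

Let $\xi_k=\psi(X_k-\theta\cdot\phi_k)\phi_k$, and let $\Delta_k=e_{k+1}-e_k-\alpha_kg_k$ be the effect of the projection. Then
\[
 Me_k-\xi_k=\frac{e_k-e_{k+1}}{\alpha_k}+\bigl(g_k-\xi_k+M(e_k)e_k\bigr)+\bigl(M-M(e_k)\bigr)e_k+\frac{\Delta_k}{\alpha_k}.
\]
We sum over $k\le n$ and bound the four terms in $L^2$.
\begin{itemize}
\item The first sum is $O(n^{1/3})$, by summation by parts.
\item The second terms are martingale differences of norm $O(\alpha_k^{1/2})$, since $\psi$ is Lipschitz. Their sum is $O(n^{1/6})$.
\item The third terms have norm $O(\alpha_k)$, so their sum is $O(n^{1/3})$.
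\item We have $\|\Delta_k\|\le\alpha_k\|g_k\|$, and $\Delta_k=0$ unless $\|e_k\|+\alpha_k\|g_k\|>1$. So the fourth term is at most $\|g_k\|(\|e_k\|+\alpha_k\|g_k\|)^2$, which also has norm $O(\alpha_k)$.
\end{itemize}
It follows that $\bar\theta_n-\theta=M^{-1}n^{-1}\sum_k\xi_k+O_{L^2}(n^{-2/3})$. By Lemma~\ref{lem:sigmoid}, the $\xi_k$ are i.i.d.\ and centered, with covariance
\[
 \Gamma=\E[S\,b(S)\phi\phi^\top]\preceq TM,\qquad\text{where } M=\E[b(S)\phi\phi^\top]\succeq b(T)\Sigma .
\]
Hence, uniformly over instances,
\[
 n\,\E\|\bar\theta_n-\theta\|^2_\Sigma=\operatorname{tr}(\Sigma M^{-1}\Gamma M^{-1})+o(1)\le d\,T/b(T)+o(1).
\]

\emph{Lower bound.} For $0\le h\le T$, put $a=\frac12-h/T$ and
\[
 q_h(y)=\sigma(-y)\,\bigl[p_T(y-h)+p_T(-y-h)\bigr].
\]
This is a probability density because $\sigma(y)+\sigma(-y)=1$. Since $p_T(y-h)=N_T(y)e^{-ay-a^2T/2}$, formula \eqref{eq:exit} gives
\[
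 q_h(y)=e^{-a^2T/2}\,e^{-y/2}N_T(y)\,\frac{\cosh(ay)}{\cosh(y/2)}
 =e^{-a^2T/2}\,\E\Bigl[\sqrt{U/T}\;e^{U/8}\,p_U(y)\Bigr],\qquad U=\frac{T}{1+T\zeta_a}.
\]
Thus $q_h$ is a mixture of the densities $p_s$ with $s\le T$. The mixing measure is positive, and it has mass one because $q_h$ does. So $f_h(x)=q_h(x+h)$ is the density of $-h+Y_S$ for a permitted law of $S$.

With $y=x+h$ we have
\[
 f_h(x)=p_T(x)\,\frac{1+e^{2ay}}{1+e^{y}},\qquad
 \partial_h\log f_h(x)=\sigma(2ay)\Bigl(2a-\frac{2y}T\Bigr)-\sigma(y).
\]
At $h=0$ the score is $-\psi(x)/T$, a multiple of the sigmoid update itself. The Fisher information $I(h)$ is continuous by dominated convergence, and Lemma~\ref{lem:sigmoid} gives $I(0)=b(T)/T=1/K(T)$.

Fix a small $h_0>0$. Take a smooth prior with finite Fisher information matrix $I_{\rm pr}$, supported in the ball of radius $h_0/4$ around $-h_0\iota/2$. On this ball $\|\theta\|\le R$ and $0<-\theta\cdot\phi<h_0$. Let $X$ have density $f_{-\theta\cdot\phi}$ given $\phi$. This is a smooth submodel of \eqref{eq:model}, whose information matrix is at most $\bar I\,\Sigma$, where $\bar I=\max_{[0,h_0]}I$. The van Trees inequality \citep{gill} bounds the Bayes error matrix of every estimator from below by $(n\bar I\,\Sigma+I_{\rm pr})^{-1}$. So the lower limit of $n$ times the minimax risk is at least $d/\bar I$. Letting $h_0\to0$ completes the proof.
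\end{proof}

\section{Additional Properties}\label{sec:properties}

We next compare the sigmoid with other losses, add bootstrapping, and examine two assumptions of the model.

\paragraph{Uniqueness and the price of convexity.} Consider Gaussian noise. Call a measurable update function $\chi$ \emph{exact} if $\E\chi(Y_T)^2<\infty$ and $\E\chi(Y_s)=0$ for all $0<s\le T$. Let $j$ be the derivative of $h\mapsto\E\chi(Y_T+h)$ at zero, and suppose $j\neq0$. The standard asymptotic variance of the associated estimator at exposure $T$ is $K_\chi=\E\chi(Y_T)^2/j^2$. Convex losses of the TD error correspond to nondecreasing $\chi$.

\begin{proposition}\label{prop:convex}
Every exact $\chi$ has $K_\chi\ge K(T)$, with equality only if $\chi$ is almost everywhere a multiple of the sigmoid update. If $\chi$ is also nondecreasing, then
\[
 K_\chi\ge\frac{T}{T+4}\,e^{T}.
\]
\end{proposition}

\begin{proof}
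Exactness says that $\int\chi(y)e^{-y/2}e^{-y^2/(2s)}dy=0$ for all $s\le T$. By uniqueness of Laplace transforms in $y^2$, the even part of $\chi(y)e^{-y/2}$ vanishes. So, almost everywhere, $\chi(y)=-e^y\chi(-y)$ and $y\chi(y)p_T(y)$ is even. Differentiating the normal density and using that $2\sigma-1$ is odd, we get
\[
 Tj=\E[(Y_T+T/2)\chi(Y_T)]=\E[Y_T\,\chi(Y_T)]=\E[2\sigma(Y_T)Y_T\,\chi(Y_T)].
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:sigmoid} give the first claim and its equality case.

If $\chi$ is nondecreasing, then $g(y)=-\chi(-y)\mathbf 1_{y>0}$ is nonnegative and nondecreasing, and $\chi(y)=e^yg(y)$ for almost all $y>0$. Let $Z$ be normal with mean $T/2$ and variance $T$. Then $Tj=2\E[Zg(Z)]$, so $j^2\le(1+4/T)\,\E g(Z)^2$. On the other hand,
\[
 \E\chi(Y_T)^2\ge\int e^{2y}g(y)^2p_T(y)\,dy=e^T\,\E g(Z+T)^2\ge e^T\,\E g(Z)^2. \qedhere
\]
\end{proof}

The exponential update has $K_\chi=e^T-1$, so the second bound is asymptotically sharp. The exponent $1/8$ can therefore be reached only with a non-convex loss.

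\paragraph{Reinforcement learning.} Consider an episodic problem with stages $i=1,\dots,H$, finitely many actions and discount $\gamma\in[0,1]$. At every iteration and every stage, the agent receives a fresh transition $(z,r,x')$. The state-action pair $z$ is drawn from a fixed, possibly off-policy, distribution with $\|\phi_i(z)\|\le1$ and $\E\phi_i\phi_i^\top\succ0$. Assume that the optimal risk-sensitive values are $Q^*_i=\theta_i^*\cdot\phi_i$ with $\|\theta_i^*\|\le R$ and $Q^*_{H+1}=0$. Assume also that, given $z$,
\begin{equation}\label{eq:residual}
 r+\gamma\max_aQ^*_{i+1}(x',a)\quad\text{has the law of}\quad Q_i^*(z)+Y_S,
\end{equation}
where the law of $S\in[0,T]$ may depend on $z$ and $i$. No distributional form is required of the targets at other parameter values. Gated Q-learning updates all stages simultaneously by
\[
 \theta_i\leftarrow\Pi\Bigl(\theta_i+\alpha_k\,\psi\bigl(r+\gamma\max_a\theta_{i+1}\cdot\phi_{i+1}(x',a)-\theta_i\cdot\phi_i(z)\bigr)\phi_i(z)\Bigr),\qquad \theta_{H+1}=0 .
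\]
For $\beta<0$ our rescaling turns the maxima into minima, which does not affect the argument.

\begin{proposition}\label{prop:q}
For any noise satisfying \eqref{eq:assumption}, any bridge gate, and learning rates as in Proposition~\ref{prop:conv}, every $\theta_i$ converges to $\theta_i^*$ almost surely.
\end{proposition}

\begin{proof}
We use backward induction on $i$. Let $e_k$ and $e'_k$ be the parameter errors at stages $i$ and $i+1$, and suppose that $e_k'\to0$ almost surely. The TD error differs from $Y_S-e_k\cdot\phi_i$ by at most $\|e'_k\|$. Since $\psi$ is continuous with at most linear growth, dominated convergence gives
\[
 \omega(x):=\E\sup_{|h|\le2R+1,\ |\Delta|\le x}\bigl|\psi(Y_S+h+\Delta)-\psi(Y_S+h)\bigr|\to0\qquad(x\to0).
\]
By Lemma~\ref{lem:bridge},
\[
 \|e_{k+1}\|^2\le(1-c\alpha_k)\|e_k\|^2+C\alpha_k\,\omega(\|e'_k\|)+\upsilon_k .
\]
Here $\upsilon_k$ is $\alpha_k$ times a martingale difference of bounded variance, plus $\alpha_k^2$ times a nonnegative variable of bounded mean. Hence $\sum\upsilon_k$ converges almost surely. The sequence $a_k=\|e_k\|^2+\sum_{l\ge k}\upsilon_l$ then satisfies $a_{k+1}\le(1-c\alpha_k)a_k+o(\alpha_k)$. So $\limsup a_k\le0$, and $e_k\to0$.
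\end{proof}

\paragraph{Observing the state.} Hiding the state behind its features is not what makes the problem hard. In Theorem~\ref{thm:levy}(b), let the learner also see a state drawn uniformly from $\{1,\dots,N\}$. Fix the exposure of each state beforehand, by an independent draw from the law used in the proof. Unless a state repeats, which has probability at most $n^2/N$, the labels carry no information. The lower bound therefore persists on sufficiently large state spaces.

\paragraph{Practical considerations.} For Gaussian noise and $T\ge1$, the range $R$ in Theorem~\ref{thm:levy} need not be known. Draw $X_0,\dots,X_n$. Markov's inequality, applied to $e^{Y_S}$ and to $|Y_S|$, gives $F-150T\le X_0\le F+5$ with probability at least $0.98$. Scan $v=X_0,X_0+1,\dots$ and stop as soon as $\sum_{k=1}^n\psi(X_k-v)\le0$, where $\psi$ is the sigmoid update.

By Lemma~\ref{lem:sigmoid} and Chebyshev's inequality, at $v=F-h$ with $h\ge-5$ and $|h|\ge1$, the sum fails to have the sign of $h$ with probability at most $C(1+T/h^2)/(n\,b(T))$. Add these bounds over the $O(T)$ grid points with $h\ge1$ and the first one with $h\le-1$. The total is $O(K(T)/n)$. So $O(K(T))$ samples locate $F$ within $5$ with probability $0.95$. Running the clipped rule from there gives sample complexity $O(K(T)/\varepsilon^2)$ for all $F\in\reals$ and $\varepsilon\le1$, with a universal constant.

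\section{Examples}\label{sec:examples}

\paragraph{Gaussian noise.} The estimation experiment of \citet{deletang} uses unit variance and $|\beta|$ up to $4$, which corresponds to $T=16$. In the original units, \eqref{eq:Kbounds} shows that the averaged sigmoid rule has asymptotic variance at most $5^{3/2}e^2<83$. By Proposition~\ref{prop:convex}, every exact convex loss has asymptotic variance at least $e^{16}/20>440{,}000$.

Other gates are exact as well. The measure $m(dt)=dt/2$ gives $u(\delta)=\min(1,e^\delta)$, the Metropolis acceptance function. It is optimal up to a constant factor by Theorem~\ref{thm:levy}, but its asymptotic variance is strictly larger than that of the sigmoid.

\paragraph{Estimating two moments.} One might instead add half the sample variance to the sample mean. When all Gaussian samples share one variance, this is consistent and has polynomial cost. In general it converges to $F+\mathbf{Var}(S)/8$, because it mistakes variation between states for risk within a state. Theorem~\ref{thm:levy}(b) shows that no correction can remove this bias at polynomial cost.

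\paragraph{Gamma losses.} A risk-averse agent facing gamma-distributed losses has $Y_t=G_t-\kappa t$, where $G_t$ has shape $t$ and rate $\nu>1$, and $\kappa=\log(\nu/(\nu-1))$. One bridge gate is
\[
 u(\delta)=\int_2^\infty e^{-t}\,\frac{\nu^t}{\Gamma(t)}\,(\kappa t-\delta)_+^{t-1}\,e^{-\nu(\kappa t-\delta)}\,dt ,
\]
and $D=\kappa\nu-1-\log(\kappa\nu)$. For $\nu\le2$, the exponential update has infinite variance at every positive exposure. The gated rule still has squared error $O(1/n)$, with the optimal exponent, which is $D\approx0.06$ at $\nu=2$.

\section{Discussion}\label{sec:discussion}

\paragraph{Summary of contributions.} The exactness of the sigmoid rule comes from the linearity of the mean of a bridge, which holds for every integrable L\'evy process. This yields bounded, convergent Rescorla--Wagner rules for non-Gaussian free energies. A first-passage construction shows that they have optimal sample complexity, including the polynomial factor, when $Y$ has no negative jumps. In the Gaussian case the sigmoid update is the score of a least favorable family, and the rule attains the exact minimax constant with linear features.

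\paragraph{Limitations.} A bridge gate depends on the noise shape, so the shape must be known. This cannot be avoided by rules of the form \eqref{eq:rule}. Requiring the right fixed point for all two-point distributions already forces $\psi(\delta)/(e^\delta-1)$ to be constant. If $Y$ has negative jumps, our upper bound holds, but we have not determined the optimal exponent.

The sharp bounds concern a single Bellman backup. Proposition~\ref{prop:q} gives convergence over many stages, without a sharp dependence on the horizon. It also does not extend to problems with cycles under \eqref{eq:residual} alone. Take one state with Gaussian reward $Y_1$, which returns to itself if $Y_1>0$ and terminates otherwise. Its value is $0$, where the target is exactly Gaussian. The expected sigmoid update at $v$ is
\[
 \E[\psi(Y_1-(1-\gamma)v);\,Y_1>0]+\E[\psi(Y_1-v);\,Y_1\le0].
\]
This is positive if we first fix $v$ large and then take $\gamma$ close to $1$. For that $\gamma$ it is negative at all sufficiently large $v$, so there is a spurious fixed point.

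\paragraph{Conclusions.} The slow learning observed at large $|\beta|$ is a cost that every method pays when the amount of noise varies between states and is not modeled. Under Gaussian noise, the sigmoid rule pays the least possible. In this respect it plays the role for the free energy that least squares plays for the mean.

\begin{thebibliography}{99}\small
\bibitem[Bach and Moulines(2011)]{bach} F.~Bach and E.~Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. \emph{NeurIPS}, 2011.
\bibitem[Bahrami et~al.(2026)]{bahrami} A.~Bahrami, O.~Mortensen, and M.~S. Talebi. Near-optimal sample complexity for recursive entropic risk reinforcement learning with a generative model. arXiv:2610.06931, 2026.
\bibitem[Barndorff-Nielsen et~al.(1982)]{bks} O.~Barndorff-Nielsen, J.~Kent, and M.~S{\o}rensen. Normal variance-mean mixtures and $z$ distributions. \emph{Int.\ Stat.\ Rev.}, 50, 1982.
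\bibitem[Belomestny and Panov(2018)]{belomestny} D.~Belomestny and V.~Panov. Semiparametric estimation in the normal variance-mean mixture model. \emph{Statistics}, 52, 2018.
\bibitem[Bennett(1976)]{bennett} C.~H. Bennett. Efficient estimation of free energy differences from Monte Carlo data. \emph{J.\ Comput.\ Phys.}, 22, 1976.
\bibitem[Bertoin(1996)]{bertoin} J.~Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.
\bibitem[Block and Shetty(2026)]{block} A.~Block and A.~Shetty. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535, 2026.
\bibitem[Borkar(2002)]{borkar} V.~S. Borkar. Q-learning for risk-sensitive control. \emph{Math.\ Oper.\ Res.}, 27, 2002.
\bibitem[Chatterjee and Diaconis(2018)]{chatterjee} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Ann.\ Appl.\ Probab.}, 28, 2018.
\bibitem[Del\'etang et~al.(2021)]{deletang} G.~Del\'etang, J.~Grau-Moya, M.~Kunesch, T.~Genewein, R.~Brekelmans, S.~Legg, and P.~A. Ortega. Model-free risk-sensitive reinforcement learning. arXiv:2111.02907, 2021.
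\bibitem[Essakine and Vernade(2026)]{essakine} A.~Essakine and C.~Vernade. Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717, 2026.
\bibitem[Feller(1971)]{feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.
\bibitem[Gill and Levit(1995)]{gill} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem[Howard and Matheson(1972)]{howard} R.~A. Howard and J.~E. Matheson. Risk-sensitive Markov decision processes. \emph{Management Sci.}, 18, 1972.
\bibitem[Korsholm(2000)]{korsholm} L.~Korsholm. The semiparametric normal variance-mean mixture model. \emph{Scand.\ J.\ Statist.}, 27, 2000.
\bibitem[Lindsay(1983)]{lindsay} B.~G. Lindsay. Efficiency of the conditional score in a mixture setting. \emph{Ann.\ Statist.}, 11, 1983.
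\bibitem[Mansuy and Yor(2005)]{mansuy} R.~Mansuy and M.~Yor. Harnesses, L\'evy bridges and Monsieur Jourdain. \emph{Stochastic Process.\ Appl.}, 115, 2005.
\bibitem[Mihatsch and Neuneier(2002)]{mihatsch} O.~Mihatsch and R.~Neuneier. Risk-sensitive reinforcement learning. \emph{Mach.\ Learn.}, 49, 2002.
\bibitem[Neyman and Scott(1948)]{neyman} J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16, 1948.
\bibitem[Polson et~al.(2013)]{polson} N.~G. Polson, J.~G. Scott, and J.~Windle. Bayesian inference for logistic models using P\'olya--Gamma latent variables. \emph{J.\ Amer.\ Statist.\ Assoc.}, 108, 2013.
\bibitem[Polyak and Juditsky(1992)]{polyak} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J.\ Control Optim.}, 30, 1992.
\bibitem[Rescorla and Wagner(1972)]{rescorla} R.~A. Rescorla and A.~R. Wagner. A theory of Pavlovian conditioning. In \emph{Classical Conditioning II}, 1972.
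\bibitem[Robbins and Siegmund(1971)]{robbins} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 1971.
\bibitem[Shen et~al.(2014)]{shen} Y.~Shen, M.~J. Tobia, T.~Sommer, and K.~Obermayer. Risk-sensitive reinforcement learning. \emph{Neural Comput.}, 26, 2014.
\bibitem[Tak\'acs(1967)]{takacs} L.~Tak\'acs. \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley, 1967.
\bibitem[Thoppe et~al.(2026)]{thoppe} G.~Thoppe, L.~A. Prashanth, A.~Naskar, and S.~Bhat. Reinforcement learning for exponential utility: algorithms and convergence in discounted MDPs. arXiv:2605.08053, 2026.
\bibitem[Udovichenko et~al.(2025)]{udovichenko} I.~Udovichenko, O.~Croissant, A.~Toleutaeva, E.~Burnaev, and A.~Korotin. Risk-averse reinforcement learning with Itakura--Saito loss. arXiv:2505.16925, 2025.
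\end{thebibliography}

\end{document}
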